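\documentclass[DIV=10]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\addtokomafont{disposition}{\rmfamily}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Adversarial Regularization Beyond the Spectral Model: A Sharp Source Condition for Quadratic Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Burger and Kabri proved that adversarial training with a squared gradient penalty and white noise gives a convergent regularization for Hilbert--Schmidt operators $A$. Their critic is a quadratic form that is diagonal in the singular basis, and their result needs no smoothness of the data. We show that it fails once the same loss is minimized over all quadratic forms, and we determine the smoothness that restores convergence in the mean over the data.

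Suppose that $A$ is injective and Hilbert--Schmidt, and that its singular values satisfy $\log\sigma_{n+1}/\log\sigma_n\to1$. Then, for any fixed penalty weight, the method converges over every data distribution with $\E\|(A^*A)^{-\alpha/2}x\|^2<\infty$ if and only if $\alpha\ge(\sqrt5-1)/2$. Below this threshold we construct Gaussian data for which the error tends to infinity, even for exact measurements, and we find the optimal exponent of the blow-up. In contrast, we prove that discretized quadratic critics trained with the source condition penalty need no smoothness. For noise with covariance at most $\delta^2I$, their error is at most $4/3$ times the optimal linear error for white noise of level $\delta$, and this constant is sharp.
\end{abstract}

\section{Introduction}
Among the data-driven methods for inverse problems, adversarial regularization \cite{lunz} is attractive because it keeps the variational form of the reconstruction and needs no paired training data. The regularization functional is trained as a critic that takes small values on ground truth data and large values on naive reconstructions. Its growth is limited by a gradient penalty (cf.\ \cite{gulrajani}), to which \cite{msb} adds a penalty that promotes a source condition. Convergence results are available for convex \cite{acr,msb} and weakly convex \cite{shumaylov} critics. In these results the trained functional is frozen, and a weight in front of it is sent to zero by hand.

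A different question was raised by Burger and Kabri \cite{bk}: does the training itself produce a convergent method, if the critic is trained anew at each noise level? They answer it for the spectral architecture studied in \cite{kabri}, where the critic is a quadratic form that is diagonal in the singular basis of the forward operator $A$. With a squared gradient penalty and white training noise, the method converges whenever $A$ is Hilbert--Schmidt \cite[Theorem 4]{bk}. With the source condition penalty, it reproduces the supervised optimum. Neither result requires smooth data, and the authors expect their general insights to carry over to richer architectures. The subsequent work \cite{bkklw} derives rates for supervised spectral regularization under source conditions and discusses extensions to frames.

The first step beyond the spectral model is to admit all quadratic forms, so that the critic can use correlations between singular components. For supervised learning this step is well understood. The optimal Tikhonov regularizer is identified in \cite{alberti}, and \cite{banert} studies the loss caused by an unweighted data term, characterizing the optimal quadratic regularizer by a Lyapunov equation. Quadratic critics are also a common model for generative adversarial networks (see e.g., \cite{feizi,nagarajan}). A larger architecture can only lower the optimal supervised error. The adversarial loss, however, does not measure the reconstruction error, so no such monotonicity is available. We are not aware of a convergence analysis in the sense of \cite{bk} for general quadratic critics.

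In this paper we carry out this analysis. For the squared gradient penalty with a fixed weight and white training noise of level $\delta$, the answer depends on the order $\alpha$ of the source condition $\E\|(A^*A)^{-\alpha/2}x\|^2<\infty$ through the exponent
\begin{align}\label{eq:gamma}
\gamma(\alpha)=\frac{\alpha}{1+\alpha}-\frac1{2+\alpha}=\frac{\alpha^2+\alpha-1}{(1+\alpha)(2+\alpha)},
\end{align}
which changes sign at
\begin{align*}
\alpha_*=\frac{\sqrt5-1}{2}.
\end{align*}
For $0<\alpha\le\alpha_*$ and injective Hilbert--Schmidt operators, we show that the mean squared error is $o(\delta^{2\gamma(\alpha)})$. If the singular values have no very large gaps, the exponent cannot be improved, not even for a fixed Gaussian distribution and exact measurements. For these operators, convergence over all data distributions of smoothness $\alpha$ therefore holds exactly when $\alpha\ge\alpha_*$. For the source condition penalty we prove a bound that is uniform in the discretization and needs no smoothness. The two penalties are thus separated by an effect that the spectral model cannot show.

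We fix the setting in Section~\ref{sec:setting}. Section~\ref{sec:gp} contains the upper and lower bounds for the gradient penalty, and Section~\ref{sec:sc} treats the source condition penalty. In Section~\ref{sec:comp} we compare the results with those for the spectral architecture.

\section{Data-Driven Regularization with Quadratic Critics}\label{sec:setting}
We adopt the framework of \cite{bk} and change only the class of regularization functionals.

\subsection{Operator, data and noise}
Let $A:X\to Y$ be a compact, injective linear operator between infinite-dimensional real Hilbert spaces, with singular system $\{\sigma_n;u_n,v_n\}_{n\in\N}$ and $\sigma_1\ge\sigma_2\ge\dots$. We write
\begin{align*}
T=A^*A,\qquad t_n=\sigma_n^2,\qquad X_m=\operatorname{span}\{u_1,\dots,u_m\},
\end{align*}
and denote the orthogonal projection onto $X_m$ by $P_m$. The data distribution $\pi$ is used for both training and testing. It is assumed to satisfy $\E\|x\|^2<\infty$, so that
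\begin{align*}
C=\E_{x\sim\pi}[x\otimes x]
\end{align*}
is of trace class. Its diagonal entries are $\Pi_n=\langle u_n,Cu_n\rangle$. For $\alpha>0$ we measure smoothness by
\begin{align*}
\rho_\alpha(\pi)=\E_{x\sim\pi}\|T^{-\alpha/2}x\|^2=\sum_{n\in\N}t_n^{-\alpha}\,\Pi_n.
\end{align*}
Finiteness of $\rho_\alpha(\pi)$ is the mean square version of the classical H\"older source condition (cf.\ \cite{ehn}).

Measurements have the form $y=Ax+\epsilon$. The noise is always centered and independent of $x$. It is specified by its coefficients $\epsilon_n=\langle\epsilon,v_n\rangle$ and need not take values in $Y$. As in \cite{bk}, the level of a noise distribution $\nu$ is $\boldsymbol\delta(\nu)=\sup_n(\E_\nu[\epsilon_n^2])^{1/2}$. We call the noise \emph{white of level $\delta$} if the $\epsilon_n$ are uncorrelated with variance $\delta^2$. For a Hilbert--Schmidt operator, $A^*\epsilon=\sum_n\sigma_n\epsilon_nu_n$ is a random element of $X$ with
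\begin{align}\label{eq:Astar}
\E\|A^*\epsilon\|^2\le\boldsymbol\delta(\nu)^2\tr T.
\end{align}

\subsection{Reconstruction and convergence}
A quadratic critic is a functional $J_\Lambda(x)=\langle x,\Lambda x\rangle$ with symmetric $\Lambda$. All trained critics below are positive semidefinite, and minimizing $\frac12\|Ax-y\|^2+\frac12J_\Lambda(x)$ gives the reconstruction operator
\begin{align*}
R=(T+\Lambda)^{-1}A^*.
\end{align*}
The spectral architecture is the case in which $\Lambda$ is diagonal in the basis $\{u_n\}$. The mean squared error splits as
\begin{align}\label{eq:split}
\E\|R(Ax+\epsilon)-x\|^2=e_0+\E\|R\epsilon\|^2,\qquad e_0=\E\|RAx-x\|^2,
\end{align}
and, following \cite{bk}, we call $e_0$ the bias. We use their notion of convergence over a prior distribution, specialized to white training noise.

\begin{definition}
Let $R_\delta$ be the reconstruction operator trained on $\pi$ with white noise of level $\delta$. The method is convergent over $\pi$ if there is a parameter choice $\delta=\delta(\delta')$ such that
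\begin{align*}
\lim_{\delta'\to0}\ \sup_{\boldsymbol\delta(\nu)\le\delta'}\E_{x\sim\pi,\,\epsilon\sim\nu}\|R_{\delta(\delta')}(Ax+\epsilon)-x\|^2=0.
\end{align*}
\end{definition}

\subsection{Lyapunov equations}\label{sec:lyap}
We recall some standard facts from matrix analysis (cf.\ \cite{bhatia}). Let $G$ be positive definite and $N$ symmetric. Among symmetric matrices $M$, the functional $\tr(MGM)-2\tr(MN)$ has a unique minimizer $L$. It is characterized by the Lyapunov equation
\begin{align}\label{eq:lyap}
LG+GL=2N,\qquad\text{i.e.,}\qquad L=2\int_0^\infty e^{-rG}Ne^{-rG}\,dr.
\end{align}
In particular, $\tr(LG)=\tr N$ and $\tr(LGL)=\tr(LN)$. For fixed $G$, the map $N\mapsto L$ is linear and preserves the order of symmetric matrices. It sends $I$ to $G^{-1}$ and $G$ to $I$.

Besides the min-max principle, we use von Neumann's inequality: for positive semidefinite matrices $H,K$ with eigenvalues listed in decreasing order, $\tr(HK)\le\sum_j\lambda_j(H)\lambda_j(K)$.

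\section{Training with a Gradient Penalty}\label{sec:gp}
For white noise the adversarial loss is in general not finite in infinite dimensions. We therefore train on $X_m$ and then pass to the limit. Let $\epsilon$ be white of level $\delta$, let $\xi=\sum_{n\le m}\sigma_n^{-1}\epsilon_nu_n$ be the error of the naive reconstruction, and let $r$ be uniform on $[0,1]$ and independent of $x$ and $\epsilon$. For a fixed $\beta>0$, the loss of \cite[Section 5.1]{bk} is
\begin{align*}
\E[J_\Lambda(P_mx)]-\E[J_\Lambda(P_mx+\xi)]+\beta\,\E\|\nabla J_\Lambda(P_mx+r\xi)\|^2.
\end{align*}
When working on $X_m$, we keep the symbols $T$ and $C$ for the compressions of these operators. We set
\begin{align*}
\tau=\frac{\delta^2}{3},\qquad N=\tau T^{-1},\qquad G=C+N.
\end{align*}
Since $\E[\xi\otimes\xi]=3N$ and $\E[r^2]=1/3$, the loss equals $-3\tr(\Lambda N)+4\beta\tr(\Lambda G\Lambda)$. Its minimizer is
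\begin{align}\label{eq:critic}
\Lambda=\frac{3}{8\beta}L,\qquad\text{where}\qquad LG+GL=2N.
\end{align}
For diagonal $C$ this gives the coefficients found in \cite{bk}. Multiplying $A$ and all noise variables by $\sqrt{8\beta/3}$ leaves $N$ and $L$ unchanged and removes the factor $3/(8\beta)$ from the reconstruction. The assumptions and asymptotic statements of this section are invariant under this scaling. From now on we thus take $\beta=3/8$ without loss of generality, so that $\Lambda=L$.

\subsection{Continuity}
We first check that the discretized methods have a continuous limit. Let $L_m$ be the solution of \eqref{eq:critic} on $X_m$, extended by the identity on $X_m^\perp$.

\begin{lemma}[Continuity]\label{lem:cont}
For every $\delta>0$, the operators $L_m$ converge in norm to
\begin{align}\label{eq:limit}
L=I-2\int_0^\infty e^{-rG}Ce^{-rG}\,dr,
\end{align}
where $G=C+\tau T^{-1}$ is now a self-adjoint operator in $X$. The reconstruction operator $R^{\mathrm{adv}}_\delta=(T+L)^{-1}A^*$ is continuous, and it is the norm limit of the discretized reconstruction operators.
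\end{lemma}
\begin{proof}
On $X_m$ we have $(I-L)G+G(I-L)=2C$. Hence $L_m$ is given by \eqref{eq:limit} with $C_m=P_mCP_m$ and $G_m=C_m+\tau T^{-1}$ in place of $C$ and $G$. We have $C_m\to C$ in trace norm. Since $G,G_m\ge(\tau/t_1)I$, Duhamel's formula gives
\begin{align*}
\|e^{-rG_m}-e^{-rG}\|\le re^{-r\tau/t_1}\|C_m-C\|,
\end{align*}
and $L_m\to L$ follows. With $c=\tau/(\tau+t_1\|C\|)$ we have $cG\le N\le G$ on $X_m$, and therefore $cI\le L_m\le I$. Thus $(T+L_m)^{-1}\to(T+L)^{-1}$ in norm. Finally, the discretized reconstruction operator differs from $(T+L_m)^{-1}A^*$ by at most $\sigma_{m+1}$ in norm.
\end{proof}

We denote the bias of $R_\delta^{\mathrm{adv}}$ by $e_0(\delta)$, that is,
\begin{align}\label{eq:bias}
e_0(\delta)=\tr(BCB^*),\qquad B=I-R^{\mathrm{adv}}_\delta A=(T+L)^{-1}L.
\end{align}
In the spectral model $B$ is a contraction. Here $T$ and $L$ need not commute, and we will see that $\|B\|$ can be arbitrarily large.

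\subsection{Convergence}
Our upper bound rests on two eigenvalue estimates on $X_m$, both uniform in $m$. We bound the spectrum above each level and then integrate over the levels, a pattern familiar from the Lieb--Thirring inequalities \cite{lt}. The first estimate says that few directions are controlled by neither the data term nor the critic.

\begin{lemma}\label{lem:a}
Let $a_1\ge\dots\ge a_m$ be the eigenvalues of $(T+L)^{-1}$ on $X_m$. For every $a\ge8$,
\begin{align}\label{eq:count}
\#\{j\mid a_j>a\}\le\frac{32}{a^2\tau}\sum_{n:\,t_n\le4/a}\Pi_n.
\end{align}
Consequently, for $\alpha>0$ and $\kappa_\alpha=32(2+\alpha)4^\alpha/\alpha$,
\begin{align}\label{eq:a}
\sum_j(a_j-8)_+^{2+\alpha}\le\frac{\kappa_\alpha\,\rho_\alpha(\pi)}{\tau}.
\end{align}
\end{lemma}
\begin{proof}
Put $s=4/a\le1/2$ and $F=s(sI+L)^{-1}$, so that $0\le F\le I$. Let $Q$ be the orthogonal projection in $X_m$ onto the span of those $u_n$ with $t_n\le s$. We choose an orthonormal basis of the range of $Q$ consisting of eigenvectors of $QFQ$. Let $k$ be the number of these vectors whose eigenvalue exceeds $1/2$.

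Let $w$ be one of these $k$ vectors, with eigenvalue $z$, and put $v=Fw$. Then $Qv=zw$ and $Lv=s(w-v)$. Since $Q$ commutes with $N$, the Lyapunov equation gives
\begin{align*}
z^2\langle w,Nw\rangle\le\langle v,Nv\rangle=\langle Lv,Gv\rangle=s\langle w-v,Gv\rangle\le\frac s4\langle w,Gw\rangle,
\end{align*}
where the last step is the inequality $\langle v-w/2,G(v-w/2)\rangle\ge0$. Inserting $z>1/2$, $G=C+N$ and $\langle w,Nw\rangle\ge\tau/s$, we obtain
\begin{align*}
\langle w,Cw\rangle\ge\frac{1-s}{s}\langle w,Nw\rangle\ge\frac{\tau}{2s^2}.
\end{align*}
Summing over the $k$ orthonormal vectors yields $k\le2s^2\tau^{-1}\tr(QCQ)$.

Now let $Q'$ be the projection onto the span of the remaining basis vectors, so that $\|F^{1/2}Q'\|^2\le1/2$. We have $Q'+F=Z^*Z$ for $Zu=(Q'u,F^{1/2}u)$, and thus
\begin{align*}
\|Q'+F\|=\|ZZ^*\|=\left\|\begin{pmatrix}Q'&Q'F^{1/2}\\F^{1/2}Q'&F\end{pmatrix}\right\|\le1+\frac1{\sqrt2}\le\frac74.
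\end{align*}
Moreover, $T\ge s(I-Q)$ and $L\ge s(I-F)$. If $u$ is orthogonal to the $k$ vectors above, then $Qu=Q'u$, and hence
\begin{align*}
\langle u,(T+L)u\rangle\ge s\langle u,(2I-Q'-F)u\rangle\ge\frac s4\|u\|^2=\frac{\|u\|^2}{a}.
\end{align*}
By the min-max principle at most $k$ of the $a_j$ exceed $a$, which proves \eqref{eq:count}. Finally,
\begin{align*}
\sum_j(a_j-8)_+^{2+\alpha}&\le(2+\alpha)\int_8^\infty a^{1+\alpha}\,\#\{j\mid a_j>a\}\,da\\
&\le\frac{32(2+\alpha)}{\tau}\sum_n\Pi_n\int_0^{4/t_n}a^{\alpha-1}\,da,
\end{align*}
which is \eqref{eq:a}.
\end{proof}

The second estimate describes how strongly the critic penalizes the ground truth data.

\begin{lemma}\label{lem:b}
Let $b_1\ge\dots\ge b_m$ be the eigenvalues of $L^{1/2}CL^{1/2}$ on $X_m$. For every $\lambda\ge0$,
\begin{align}\label{eq:excess}
\sum_j(b_j-\lambda)_+\le\sum_{n:\,\tau/t_n>\lambda}\min\{\Pi_n,\tau/t_n\}.
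\end{align}
Consequently, for $\alpha>0$,
\begin{align}\label{eq:b}
\sum_jb_j^{1+\alpha}\le(1+\alpha)\,\tau^\alpha\,\omega_\alpha(\tau),\qquad\text{where}\quad\omega_\alpha(\tau)=\sum_{n\in\N}t_n^{-\alpha}\min\{\Pi_n,\tau/t_n\}.
\end{align}
\end{lemma}
\begin{proof}
We split $N=N'+N''$, where $N'$ contains the diagonal entries $\tau/t_n$ that exceed $\lambda$, and $0\le N''\le\lambda I$ contains the others. Keeping $G$ fixed, we split $L=L'+L''$ accordingly. By Section~\ref{sec:lyap}, $L'\ge0$ and $L''\le\lambda G^{-1}$. Since $C\le G$, it follows that
\begin{align*}
C^{1/2}LC^{1/2}\le C^{1/2}L'C^{1/2}+\lambda I.
\end{align*}
The left-hand side has the eigenvalues $b_j$. With $C'=C+N''=G-N'$, the min-max principle therefore gives
\begin{align*}
\sum_j(b_j-\lambda)_+\le\tr(L'C)\le\tr(L'C').
\end{align*}
The last trace is the error of the best symmetric linear denoiser for signal covariance $C'$ and noise covariance $N'$ (cf.\ \cite[Theorem 5.3]{banert}). Indeed, $L'$ minimizes
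\begin{align*}
\Phi(M)=\tr(MC'M)+\tr\big((I-M)N'(I-M)\big)=\tr(MGM)-2\tr(MN')+\tr N'
\end{align*}
among symmetric matrices, and
\begin{align*}
\Phi(L')=\tr N'-\tr(L'N')=\tr(L'G)-\tr(L'N')=\tr(L'C').
\end{align*}
Let $M$ be the projection onto the span of those $u_n$, $n\le m$, for which $\tau/t_n>\max\{\lambda,\Pi_n\}$. Then $\Phi(M)$ is the right-hand side of \eqref{eq:excess} restricted to $n\le m$, which proves \eqref{eq:excess}. To obtain \eqref{eq:b}, we integrate \eqref{eq:excess} using the identity
\begin{equation*}
b^{1+\alpha}=\alpha(1+\alpha)\int_0^\infty\lambda^{\alpha-1}(b-\lambda)_+\,d\lambda.\qedhere
\end{equation*}
\end{proof}

The exponents $2+\alpha$ and $1+\alpha$ in these two lemmas are H\"older conjugate precisely for $\alpha=\alpha_*$. This is the origin of the threshold.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\alpha\le\alpha_*$ and $\rho_\alpha(\pi)<\infty$. Then $e_0(\delta)=o(\delta^{2\gamma(\alpha)})$ as $\delta\to0$. If in addition $\sum_n\sigma_n^2<\infty$, then
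\begin{align*}
\sup_{\boldsymbol\delta(\nu)\le\delta}\E_{x\sim\pi,\,\epsilon\sim\nu}\|R_\delta^{\mathrm{adv}}(Ax+\epsilon)-x\|^2=o(\delta^{2\gamma(\alpha)}).
\end{align*}
For $\alpha=\alpha_*$ these statements mean convergence to zero.
\end{theorem}
\begin{proof}
We first work on $X_m$ and put $K=(T+L)^{-1}L^{1/2}$. Since $KK^*\le(T+L)^{-1}$, the $j$-th eigenvalue of $K^*K$ is at most $a_j$. By von Neumann's inequality,
\begin{align*}
\tr(BCB^*)=\tr\big(K^*K\,L^{1/2}CL^{1/2}\big)\le\sum_ja_jb_j\le8\sum_jb_j+\sum_j(a_j-8)_+\,b_j.
\end{align*}
We bound the first sum on the right by \eqref{eq:excess} with $\lambda=0$. To the second we apply H\"older's inequality with the exponents $2+\alpha$ and $(2+\alpha)/(1+\alpha)$. The assumption $\alpha\le\alpha_*$ is equivalent to $(2+\alpha)/(1+\alpha)\ge1+\alpha$, so the resulting norm of $\{b_j\}$ is at most its $\ell^{1+\alpha}$-norm. With \eqref{eq:a} and \eqref{eq:b} we arrive at
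\begin{align}\label{eq:main}
\tr(BCB^*)\le8\sum_{n\in\N}\min\{\Pi_n,\tau/t_n\}+\big(\kappa_\alpha\rho_\alpha(\pi)\big)^{\frac1{2+\alpha}}\big((1+\alpha)\,\omega_\alpha(\tau)\big)^{\frac1{1+\alpha}}\,\tau^{\gamma(\alpha)}.
\end{align}
The right-hand side does not depend on $m$. By the proof of Lemma~\ref{lem:cont}, $(T+L_m)^{-1}L_m\to B$ in norm and $C_m\to C$ in trace norm. Hence \eqref{eq:main} also bounds $e_0(\delta)$. As $\tau\to0$, both the first sum and $\omega_\alpha(\tau)$ tend to zero by dominated convergence. Since $\gamma(\alpha)\le0$, the first claim follows.

For the second claim, we note that $T+L_m\ge I$ on $X_m^\perp$. Passing to the limit in \eqref{eq:a} thus gives
\begin{align*}
\|(T+L)^{-1}\|\le8+\big(\kappa_\alpha\rho_\alpha(\pi)/\tau\big)^{\frac1{2+\alpha}}.
\end{align*}
By \eqref{eq:Astar} we obtain, uniformly over $\boldsymbol\delta(\nu)\le\delta$,
\begin{align*}
\E\|R_\delta^{\mathrm{adv}}\epsilon\|^2\le3\tau\,\|(T+L)^{-1}\|^2\tr T=O\big(\tau^{\frac{\alpha}{2+\alpha}}\big).
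\end{align*}
This tends to zero, and \eqref{eq:split} completes the proof.
\end{proof}

As in \cite{bk}, the Hilbert--Schmidt condition cannot be dropped from the second claim. Since $L\le I$, white noise gives $\E\|R^{\mathrm{adv}}_\delta\epsilon\|^2\ge\delta^2(1+t_1)^{-2}\tr T$.

\subsection{Divergence}
We now show that the exponent in Theorem~\ref{thm:upper} is optimal. The example couples a low, an intermediate and a high frequency. The naive reconstructions are noisy mainly in the high frequency. If the data correlate it with the low frequency, the critic penalizes the low frequency as well, although the latter is measured accurately. The reconstruction then fits the measurement along an almost unpenalized direction, which points mostly into the intermediate frequency. This last step resembles Seidman's example for the divergence of least-squares projection \cite{seidman}, except that here the unfavorable direction is selected by the training.

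Let $w_1,w_2,w_3$ be three of the singular vectors $u_n$, and let $p\ge s\ge q$ be the corresponding eigenvalues of $T$. We define
\begin{align*}
f=\frac{\sqrt s\,w_1+\sqrt p\,w_2}{\sqrt{p+s}},\qquad f'=\frac{\sqrt p\,w_1-\sqrt s\,w_2}{\sqrt{p+s}},\qquad h_1=\frac{w_3+f'}{\sqrt2},\qquad h_2=\frac{w_3-f'}{\sqrt2}.
\end{align*}
Then $f,h_1,h_2$ is an orthonormal basis of the block $\operatorname{span}\{w_1,w_2,w_3\}$. For $g\ge\eta>0$ we equip the block with the covariance
\begin{align}\label{eq:block}
C=g\,f\otimes f+\eta\,h_1\otimes h_1+2\eta\,h_2\otimes h_2.
\end{align}

\begin{lemma}\label{lem:block}
Put $\ell=\tau/(q\eta)$ and assume that
\begin{align}\label{eq:small}
\max\left\{\frac sp,\ \frac{\tau}{gs^2},\ \ell,\ \frac p\ell\right\}\le10^{-4}.
\end{align}
Let $L$ solve \eqref{eq:critic} on the block and let $B=(T+L)^{-1}L$. Then
\begin{align*}
\|B\|^2\ge\frac{p}{100\,s}\qquad\text{and}\qquad\tr(BCB^*)\ge\frac{\eta\,p}{100\,s}.
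\end{align*}
\end{lemma}
\begin{proof}
We have $\|N\|=\tau/q=\ell\eta$ and $G\ge\eta I$. Hence $0\le L\le\ell I\le I$.

We first show that $f$ is almost unpenalized. From $\langle f,Nf\rangle=\langle Lf,Gf\rangle$ and $Cf=gf$ we get
\begin{align*}
g\langle f,Lf\rangle=\langle(I-L)f,Nf\rangle\le\|Nf\|\le\tau/s.
\end{align*}
By \eqref{eq:small} this means
\begin{align}\label{eq:Lf}
\|L^{1/2}f\|\le10^{-2}\sqrt s.
\end{align}

Next we show that $\operatorname{span}\{h_1,h_2\}$ is strongly penalized. Since $Ch_i=i\eta h_i$, the Lyapunov equation gives, for $i,j\in\{1,2\}$,
\begin{align*}
(i+j)\,\eta\,\langle h_i,Lh_j\rangle=2\langle h_i,Nh_j\rangle-\langle h_i,(LN+NL)h_j\rangle.
\end{align*}
Here $2\langle h_i,Nh_j\rangle=\ell\eta\pm\langle f',Nf'\rangle$ with
\begin{align*}
\langle f',Nf'\rangle=\frac{2\tau}{p+s}\le2\ell\eta\,\frac qp,
\end{align*}
and $\|LN+NL\|\le2\ell^2\eta$. By \eqref{eq:small} and $q\le s$, each entry $\langle h_i,Lh_j\rangle$ thus differs from $\ell/(i+j)$ by at most $2\cdot10^{-4}\ell$. The matrix $(1/(i+j))_{i,j=1,2}$ has determinant $1/72$ and trace $3/4$, so its eigenvalues are at least $1/54$. Therefore $\langle h,Lh\rangle\ge\ell\|h\|^2/100$ for $h\in\operatorname{span}\{h_1,h_2\}$. Since $\ell\ge10^4p$, these vectors satisfy
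\begin{align}\label{eq:Lh}
\|L^{1/2}h\|\ge10\sqrt p\,\|h\|.
\end{align}

Now consider the reconstruction $\hat x=(T+L)^{-1}Tw_1$ of $w_1$ from exact measurements. It minimizes
\begin{align*}
\mathcal E(z)=\|T^{1/2}(z-w_1)\|^2+\|L^{1/2}z\|^2.
\end{align*}
The competitor $z=\frac12(w_1+\sqrt{p/s}\,w_2)$ is a multiple of $f$ with $\|z\|^2\le p/(2s)$, and its data term equals $p/2$. By \eqref{eq:Lf},
\begin{align*}
\mathcal E(\hat x)\le\frac p2(1+10^{-4})\le\frac9{16}p.
\end{align*}
It follows that $\langle\hat x,w_1\rangle\ge1/4$ and $\|L^{1/2}\hat x\|\le\frac34\sqrt p$. Write $\hat x=bf+h$ with $h\in\operatorname{span}\{h_1,h_2\}$. Then \eqref{eq:Lf} and \eqref{eq:Lh} yield
\begin{align*}
10\sqrt p\,\|h\|\le\|L^{1/2}\hat x\|+|b|\,\|L^{1/2}f\|\le\tfrac34\sqrt p+10^{-2}|b|\sqrt s,
\end{align*}
and hence
\begin{align*}
\frac14\le\langle\hat x,w_1\rangle\le|b|\sqrt{s/p}+\|h\|\le1.001\,|b|\sqrt{s/p}+0.075.
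\end{align*}
Thus $\|\hat x\|\ge|b|\ge\frac16\sqrt{p/s}$. Since $\sqrt{p/s}\ge100$, we conclude that
\begin{align*}
\|Bw_1\|=\|\hat x-w_1\|\ge\tfrac16\sqrt{p/s}-1\ge\tfrac1{10}\sqrt{p/s}.
\end{align*}
The bound on the trace follows from $C\ge\eta I$.
\end{proof}

Each block is effective for a whole interval of noise levels. To cover all small noise levels with one data distribution, we need singular values on every polynomial scale, and therefore assume
\begin{align}\label{eq:gaps}
\lim_{n\to\infty}\frac{\log\sigma_{n+1}}{\log\sigma_n}=1.
\end{align}
This holds for mildly ill-posed problems with $\sigma_n\asymp n^{-b}$ and for severely ill-posed problems with $\log(1/\sigma_n)\sim cn^b$, for any $b,c>0$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let the singular values fulfill \eqref{eq:gaps}, and let $\alpha>0$ and $\gamma'>\gamma(\alpha)$. Then there is a centered Gaussian distribution $\pi$ with injective covariance and $\rho_\alpha(\pi)<\infty$ such that
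\begin{align*}
\lim_{\delta\to0}\delta^{-2\gamma'}e_0(\delta)=\infty.
\end{align*}
If $\alpha<\alpha_*$, then $\pi$ can be chosen such that $\lim_{\delta\to0}e_0(\delta)=\infty$ and $\inf_{\delta>0}e_0(\delta)>0$.
\end{theorem}
\begin{proof}
We choose exponents $0<c_1<c_2<c_3$ with
\begin{align}\label{eq:exponents}
(2+\alpha)c_2<1,\qquad1-c_1<(1+\alpha)c_3<1,\qquad d:=c_1-c_2+\alpha c_3<\gamma'.
\end{align}
This is possible because the first two conditions admit triples arbitrarily close to $(0,\frac1{2+\alpha},\frac1{1+\alpha})$, where $d=\gamma(\alpha)$. Next we choose $\theta>0$ so small that
\begin{align}\label{eq:theta}
1+\theta<c_1+(1+\alpha)c_3\qquad\text{and}\qquad d<\min\{\gamma',(1+\theta)\gamma'\}.
\end{align}
By excluding countably many values of $\theta$, we also ensure that no ratio $c_i/c_j$ with $i\ne j$ is an integer power of $1+\theta$. We set $\tau_k=\exp(-(1+\theta)^k)$, so that $\tau_{k+1}=\tau_k^{1+\theta}$.

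Let $n(i,k)$ be the first index $n$ with $t_n\le\tau_k^{c_i}$. By \eqref{eq:gaps} we have $t_{n(i,k)}=\tau_k^{c_i+o(1)}$ as $k\to\infty$, that is,
\begin{align*}
\log\log(1/t_{n(i,k)})=k\log(1+\theta)+\log c_i+o(1).
\end{align*}
By the choice of $\theta$, there is a $k_0$ such that the indices $n(i,k)$ with $i\in\{1,2,3\}$ and $k\ge k_0$ are pairwise distinct and larger than $1$. The $k$-th block is spanned by $w_i=u_{n(i,k)}$, $i=1,2,3$, and we denote its eigenvalues by $p_k\ge s_k\ge q_k$. On this block we define $C$ by \eqref{eq:block} with
\begin{align*}
g_k=s_k^\alpha/k^2,\qquad\eta_k=q_k^\alpha/k^2.
\end{align*}
For all remaining indices we set $Cu_n=2^{-n}t_n^\alpha u_n$. The $k$-th block contributes at most $g_ks_k^{-\alpha}+3\eta_kq_k^{-\alpha}=4/k^2$ to $\sum_nt_n^{-\alpha}\Pi_n$. Hence $C$ is injective and of trace class, and $\pi=\mathcal N(0,C)$ satisfies $\rho_\alpha(\pi)<\infty$.

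Each block reduces $T$ and $C$. By \eqref{eq:limit} it also reduces $L$, and the restriction of $L$ solves the Lyapunov equation on the block. The bias \eqref{eq:bias} is therefore at least the contribution of any single block.

Let $\tau\in[\tau_{k+1},\tau_k]$. Since $k^2=\tau_k^{o(1)}$, the four quantities in \eqref{eq:small} for the $k$-th block are bounded, in this order, by
\begin{align*}
\tau_k^{c_2-c_1+o(1)},\qquad\tau_k^{1-(2+\alpha)c_2+o(1)},\qquad\tau_k^{1-(1+\alpha)c_3+o(1)},\qquad\tau_k^{c_1+(1+\alpha)c_3-1-\theta+o(1)}.
\end{align*}
By \eqref{eq:exponents} and \eqref{eq:theta}, all four bounds tend to zero. For large $k$, Lemma~\ref{lem:block} thus applies on the whole interval and gives
\begin{align}\label{eq:lower}
e_0(\delta)\ge\frac{\eta_kp_k}{100\,s_k}=\tau_k^{d+o(1)}.
\end{align}
On the same interval, $\tau^{\gamma'}\le\tau_k^{\min\{\gamma',(1+\theta)\gamma'\}}$. The intervals cover all sufficiently small $\tau$, so the first claim follows from \eqref{eq:theta}.

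If $\alpha<\alpha_*$, we may take $\gamma'=0$ and obtain $e_0(\delta)\to\infty$. It remains to bound $e_0(\delta)$ from below when $\delta$ stays away from zero. The vector $u_1$ belongs to no block, so
\begin{align*}
e_0(\delta)\ge\left(\frac{\lambda_1}{t_1+\lambda_1}\right)^2\Pi_1,\qquad\text{where}\quad\lambda_1=\frac{\tau}{t_1\Pi_1+\tau}.
\end{align*}
This bound is positive and increasing in $\delta$, which finishes the proof.
\end{proof}

Together, the two theorems characterize convergence.

\begin{corollary}\label{cor:threshold}
Let $\sum_n\sigma_n^2<\infty$, let \eqref{eq:gaps} hold, and fix $\alpha,\beta>0$. The quadratic critic trained with the gradient penalty and white noise yields a convergent method over every $\pi$ with $\rho_\alpha(\pi)<\infty$ if and only if
\begin{align*}
\alpha\ge\frac{\sqrt5-1}{2}.
\end{align*}
\end{corollary}
\begin{proof}
For $\alpha\ge\alpha_*$, finiteness of $\rho_\alpha(\pi)$ implies that of $\rho_{\alpha_*}(\pi)$. Theorem~\ref{thm:upper} then gives convergence with $\delta(\delta')=\delta'$. For $\alpha<\alpha_*$, Theorem~\ref{thm:lower} and \eqref{eq:split} provide a distribution whose error is bounded away from zero, for every training level and every real noise.
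\end{proof}

\begin{remark}
The divergence is not caused by rare samples. In the example with $\gamma'=0$, the Gaussian vector $Bx$ has a component whose variance is at least the right-hand side of \eqref{eq:lower}. Hence $\|R^{\mathrm{adv}}_\delta Ax-x\|\to\infty$ in probability. It is not caused by the limit $m\to\infty$ either, since \eqref{eq:lower} holds for every discretization $X_m$ that contains the $k$-th block.
\end{remark}

\begin{remark}\label{rem:pointwise}
The result \cite[Theorem 4]{bk} asserts convergence for each fixed $x\in X$. Under \eqref{eq:gaps}, no H\"older source condition on the training data guarantees this for general quadratic critics. For every $\alpha>0$ our example satisfies $\|B\|^2\ge p_k/(100s_k)\to\infty$. By the uniform boundedness principle, along any sequence $\delta\to0$ there is an $x\in X$ for which $R^{\mathrm{adv}}_\delta Ax$ is unbounded.
\end{remark}

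\section{Training with a Source Condition Penalty}\label{sec:sc}
One might suspect that the divergence is a defect of the larger architecture. We now show that the same architecture behaves well under the penalty of \cite{msb}, used in the form of \cite[Section 5.2]{bk}. We also allow colored and correlated noise.

We assume that $C$ is injective and work on $X_m$, which $A$ maps bijectively onto $Y_m=\operatorname{span}\{v_1,\dots,v_m\}$. Data and noise are projected onto these spaces, and $\Gamma$ denotes the covariance of the training noise. The loss is
\begin{align*}
\E[J_\Lambda(x)]-\E[J_\Lambda(x+A^{-1}\epsilon)]+\frac18\,\E\|(A^*)^{-1}\nabla J_\Lambda(x)\|^2,
\end{align*}
where $1/8$ is the weight for which the spectral model gives the supervised optimum. With $\Lambda=A^*MA$ and $S=ACA^*$, the loss equals $-\tr(M\Gamma)+\frac12\tr(MSM)$. The trained critic and its reconstruction operator are thus determined by
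\begin{align}\label{eq:sc}
MS+SM=2\Gamma,\qquad R^{\mathrm{sc}}_\Gamma=A^{-1}(I+M)^{-1}.
\end{align}
For $\Gamma=\delta^2I$ we get $\Lambda=\delta^2C^{-1}$. This is the optimal Tikhonov regularizer (cf.\ \cite{alberti}), and its error
\begin{align*}
e^{\mathrm{lin}}(\delta)=\tr\big((C^{-1}+\delta^{-2}T)^{-1}\big)
\end{align*}
is the smallest one among all linear reconstructions for white noise of level $\delta$. In the spectral model, training and testing with weaker noise can only decrease the error. For general quadratic critics it can increase the error, but by at most one third.

\begin{theorem}\label{thm:sc}
Let $\Gamma\le\delta^2I$, and let the real noise $\nu$ have covariance at most $\Gamma$. Then, on $X_m$,
\begin{align*}
\E_{x\sim\pi,\,\epsilon\sim\nu}\|R^{\mathrm{sc}}_\Gamma(Ax+\epsilon)-x\|^2\le\frac43\,e^{\mathrm{lin}}(\delta).
\end{align*}
No smaller constant is valid for all $A$, $C$ and $\Gamma$, even if $m=2$ and $\nu$ is the training noise.
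\end{theorem}
\begin{proof}
Put $V=(I+M)^{-1}$ and $W=(AA^*)^{-1}$. The reconstruction error is $A^{-1}V(\epsilon-MAx)$. Its mean square is at most $\tr(WD)$, with equality if $\nu$ has covariance $\Gamma$, where by \eqref{eq:sc}
\begin{align}\label{eq:D}
D=V(MSM+\Gamma)V=S-\tfrac12(VS+SV).
\end{align}
Likewise, $e^{\mathrm{lin}}(\delta)=\tr(WD_0)$ with
\begin{align*}
D_0=(S^{-1}+\delta^{-2}I)^{-1}=S-S(S+\delta^2I)^{-1}S.
\end{align*}
It therefore suffices to show that $D\le\frac43D_0$.

By Section~\ref{sec:lyap} we have $0\le M\le\delta^2S^{-1}$. This means $\|M^{1/2}S^{1/2}\|\le\delta$ and implies $MSM\le\delta^2M$. Hence
\begin{align*}
(I+M)S(I+M)-(I+\tfrac12M)S(I+\tfrac12M)=\Gamma+\tfrac34MSM\le\delta^2(I+\tfrac12M)^2.
\end{align*}
With $H=(I+M)(I+\frac12M)^{-1}$ this reads $HSH\le S+\delta^2I$. We put $U=S^{1/2}VS^{-1/2}$. Since $H^{-1}=\frac12(I+V)$, inverting the last inequality gives
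\begin{align*}
S^{1/2}(S+\delta^2I)^{-1}S^{1/2}\le\tfrac14(I+U)(I+U)^*.
\end{align*}
Moreover, $U^{-1}+(U^{-1})^*=2I+2S^{-1/2}\Gamma S^{-1/2}\ge2I$. Multiplying by $U$ from the left and by $U^*$ from the right yields $UU^*\le\frac12(U+U^*)$. Together with \eqref{eq:D} we obtain
\begin{align*}
S^{-1/2}D_0S^{-1/2}\ge I-\tfrac14(I+U)(I+U)^*\ge\tfrac34\big(I-\tfrac12(U+U^*)\big)=\tfrac34S^{-1/2}DS^{-1/2},
\end{align*}
as required.

To see that the constant is sharp, let $0<r,\zeta<1$ and $\delta^2=1+\zeta^2$, and take
\begin{align*}
\Gamma=\begin{pmatrix}1&\zeta\\\zeta&\zeta^2\end{pmatrix},\qquad S=\begin{pmatrix}\frac1r&\frac{2\zeta}{2+r}\\[2pt]\frac{2\zeta}{2+r}&\frac{\zeta^2}2\end{pmatrix},\qquad M=\begin{pmatrix}r&0\\0&2\end{pmatrix}.
\end{align*}
Then $S$ is positive definite, $\Gamma\le\delta^2I$, and \eqref{eq:sc} holds. As $r\to0$,
\begin{align*}
D\to\begin{pmatrix}1&\zeta/3\\\zeta/3&\zeta^2/3\end{pmatrix},\qquad D_0\to\begin{pmatrix}\delta^2&0\\0&(2\zeta^{-2}+\delta^{-2})^{-1}\end{pmatrix}.
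\end{align*}
For $w=(1,1/\zeta)$, letting first $r\to0$ and then $\zeta\to0$ gives $\langle w,Dw\rangle\to2$ and $\langle w,D_0w\rangle\to3/2$. Finally, we choose $A=(w\otimes w+\varepsilon I)^{-1/2}$ and $C=A^{-1}SA^{-1}$. As $\varepsilon\to0$, the ratio $\tr(WD)/\tr(WD_0)$ tends to $\langle w,Dw\rangle/\langle w,D_0w\rangle$. It therefore comes arbitrarily close to $4/3$.
\end{proof}

Since spectral filters are linear, $e^{\mathrm{lin}}(\delta)$ is at most the error of the best spectral filter. The mean squared error with respect to the unprojected $x\in X$ is therefore bounded by
\begin{align*}
\frac43\sum_{n\in\N}\frac{\delta^2\,\Pi_n}{\sigma_n^2\Pi_n+\delta^2}+\sum_{n>m}\Pi_n.
\end{align*}
This tends to zero as $\delta\to0$ and $m\to\infty$, regardless of how the two limits are coupled. Neither a source condition on the data nor the Hilbert--Schmidt property is needed. Note that Theorem~\ref{thm:sc} compares with the optimum for white noise. It does not assert near-optimality for the colored noise $\Gamma$ itself (cf.\ \cite{banert}).

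\section{Comparison of the approaches}\label{sec:comp}
Table~\ref{tab:comp} lists the smoothness that is needed for the bias to vanish under white training noise.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
Critic & Penalty & Smoothness of the data & Reference\\\hline
spectral & gradient & none & \cite[Section 5.1]{bk}\\
spectral & source condition & none & \cite[Section 5.2]{bk}\\\hline
quadratic & gradient & $\alpha\ge(\sqrt5-1)/2$ & Theorems \ref{thm:upper} and \ref{thm:lower}\\
quadratic & source condition & none & Theorem \ref{thm:sc}
\end{tabular}
\caption{Smoothness needed for a vanishing bias. The condition in the third row is sharp under \eqref{eq:gaps}. The last row refers to injective $C$ and the limit $\delta\to0$, $m\to\infty$.}
\label{tab:comp}
\end{table}

A spectral critic sees only the variances $\Pi_n$, so it treats the distribution of Theorem~\ref{thm:lower} as if its coefficients were uncorrelated, and its bias vanishes. On every discretization, the general quadratic critic attains a training loss that is at least as small. Nevertheless, its bias diverges. Better optimization of the adversarial loss can thus turn a convergent method into a divergent one.

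The difference between the two penalties can be read off from the Lyapunov equations. The source condition penalty measures gradients in the geometry of $Y$, where white noise is isotropic. The right-hand side of \eqref{eq:sc} then commutes with $S$, and the critic is a multiple of $C^{-1}$. The gradient penalty uses the geometry of $X$, where the error of the naive reconstruction is highly anisotropic. Equation \eqref{eq:critic} then lets correlations in the data pass the penalty from noisy directions on to well-measured ones.

\section{Conclusion}
We have determined how far the convergence theory of \cite{bk} for adversarial regularizers extends from spectral to general quadratic critics.

For the \emph{gradient penalty} with white training noise, convergence for arbitrary data is lost. For injective Hilbert--Schmidt operators satisfying \eqref{eq:gaps}, convergence over all distributions with a source condition of order $\alpha$ holds exactly for $\alpha\ge(\sqrt5-1)/2$. Below this value, \eqref{eq:gamma} gives the optimal exponent of the blow-up. For the \emph{source condition penalty}, the discretized method converges without any smoothness, and noise with covariance at most $\delta^2I$ costs at most the sharp factor $4/3$ relative to white noise of level $\delta$.

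Our results concern exact minimizers of the population losses of \cite{bk} over quadratic forms, with a fixed penalty weight and no hand-tuned parameter in the reconstruction. They do not cover neural network critics or the penalties in \cite{gulrajani,lunz}, which act on the deviation of the gradient norm from one. We also leave open the optimal rate for $\alpha>\alpha_*$, where Theorem~\ref{thm:lower} shows that the exponent of $\delta$ cannot exceed $2\gamma(\alpha)$.

\end{document}
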